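# Nesting Is Visible Without Logits: Auditing and Measuring Truncation Samplers from Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two endpoints that serve one language model through different truncation rules can disagree on almost every generation, so an equality test cannot tell a change of sampler from a change of model. We determine the cost of telling these apart when only sampled tokens are visible. Let $K$ bound the next-token support. At one step and constant tolerance, testing whether two distributions are nested truncations of a common unknown one takes $\Theta(K^{4/5})$ samples. Arbitrary retained sets raise this to $\Theta(K^{6/7})$, and an unknown temperature raises it to $K^{1-o(1)}$. Over long generations of $T$ tokens the first two rates become $TK^{5/6}$ and $TK^{7/8}$, with upper and lower bounds that match up to a squared logarithm. Using nesting is cheaper than checking it. If one rule is known to be narrower, or the pointwise-narrower rule can be queried, the separation certificate can be estimated within $\varepsilon$ from $\tilde\Theta(T\sqrt K/\varepsilon^2)$ tokens. In the first case it equals the total variation distance, which for general pairs requires $\Omega(TK/(\varepsilon^2\log K))$ tokens.

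## 1 Introduction

Top-$k$, top-$p$, min-$p$ and most related samplers keep an initial segment of the vocabulary sorted by probability. Khanbayov and Kurban (2026) observed that any two such rules are therefore nested, and built from this a *separation certificate* that bounds their difference on every bounded outcome. It is often close to one. For two min-$p$ settings on a single model they report $0.992$ after 256 tokens, and for that pair the certificate is the total variation distance.

Their analysis takes two things as given: the samplers share a model, and its probabilities are logged. Someone comparing two hosted endpoints may have neither. Can that person check that the endpoints differ *only* in their truncation rules? If so, can they still measure the certificate? Equality tests do not answer the first question, because an honest pair can be almost disjoint. General distance estimators ignore the nesting in the second, and pay at least nearly linearly in the support size.

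Both questions can be approached from one fact. A token drawn from the narrower sampler is certainly retained by both. One batch of draws therefore produces a set on which the two distributions must be proportional. A second batch can test that proportionality, or estimate its constant, which is the ratio of retained masses that the logs would have supplied.

**Contributions.** (1) We determine the cost of testing whether two samplers truncate a common model, for nested and for arbitrary retained sets. The bounds are tight up to constants at one step and up to a squared logarithm at every horizon (Theorem 3). (2) We simulate the event that two coupled samplers fork from about $\sqrt K$ draws, even when it is very rare, and obtain a near-optimal estimator of the certificate (Theorem 5). (3) We show that measurement becomes nearly linear in $K$ without nesting, and that testing does so without a shared temperature (Theorem 6).

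## 2 Truncation Pairs Under Sample Access

A *sampler* $A$ assigns a next-token distribution $A_x$ on a finite vocabulary to every context $x$, meaning a prompt followed by fewer than $T$ tokens. Prompts follow a known distribution on a finite set, and $A^{(T)}$ is the law of the prompt and its $T$-token continuation. A *query* returns one fresh draw from $A_x$ or $B_x$ at a chosen context. These distributions have support at most $K$, a known bound. Cost is the worst-case expected number of queries, which may be adaptive.

**Definition (Truncation pair).** Distributions $(P,Q)$ form a *truncation pair* if $P=\mu(\cdot\mid S)$ and $Q=\mu(\cdot\mid S')$ for some $\mu,S,S'$. The pair is *nested* if $S$ and $S'$ can be chosen so that one contains the other. Write $\mathcal C_4$ for truncation pairs and $\mathcal C_3$ for nested pairs. Two samplers belong to a class if they do so at every context.

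Equivalently, a pair is in $\mathcal C_4$ when $P$ and $Q$ are proportional on their common support, and in $\mathcal C_3$ when their supports are also nested. Two prefix rules on one model lie in $\mathcal C_3$, even if the narrower one changes between contexts. Locally typical sampling and token masks are covered by $\mathcal C_4$. The subscripts are degrees: the two conditions are expressed by the vanishing of $p_i(p_i-cq_i)^2$ and of $p_iq_i(p_i-cq_i)^2$.

Write $H^2(P,Q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$, so that $H^2/2\le\mathrm{TV}\le H$. Define
$$\mathrm{dist}_d(A,B)=\inf_{(A',B')\in\mathcal C_d}\Big[H^2(A^{(T)},A'^{(T)})+H^2(B^{(T)},B'^{(T)})\Big],$$
and let $e_d(P,Q)$ be the same quantity for a single pair of distributions. The rates below are
$$N_d(K,v)=\min\Big\{K^{\frac{2d-2}{2d-1}}\,v^{-\frac{2d}{2d-1}},\;K^{1-\frac1{2d}}\,v^{-1}\Big\}.$$

**Table 1. Samples needed at one step and constant accuracy.** The first row is due to Chan et al. (2014).

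| What may differ between the endpoints | Testing for a common model | Measuring their distance |
|---|---|---|
| nothing | $K^{2/3}$ | |
| nested retained sets | $K^{4/5}$ | $K^{1/2}$, narrower rule known |
| arbitrary retained sets | $K^{6/7}$ | $K^{1-o(1)}$ |
| temperature | $K^{1-o(1)}$ | |

## 3 Sampling Theory

Section 3.1 tests for a common model, Section 3.2 measures the certificate, and Section 3.3 shows which assumptions make these tasks cheap. All proofs are in Appendix A.

### 3.1 A common model can be tested without knowing it

The one-step test has a parameter $N$ and three stages.

1. Let $S$ be the set of tokens seen in $\mathrm{Poi}(N)$ draws from $P$. For $d=4$, keep only those also seen in $\mathrm{Poi}(N)$ draws from $Q$.
2. Draw $N$ tokens from each distribution. Let $M$ be the smaller of the two numbers of draws that land in $S$. If $M=0$, accept.
3. By rejection, take independent $\mathrm{Poi}(M)$-sized samples from $P(\cdot\mid S)$ and $Q(\cdot\mid S)$, with counts $X_i$ and $Y_i$. Reject if
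$$Z=\sum_{i:\,X_i+Y_i>0}\frac{(X_i-Y_i)^2-X_i-Y_i}{X_i+Y_i}>20\sqrt{\min\{N,K\}}.$$

For $d=3$, repeat with $P$ and $Q$ exchanged and accept if either run accepts. The statistic $Z$ is that of Chan et al. (2014).

**Lemma 1 (One step).** *Let $d\in\{3,4\}$, $v\in(0,1]$ and $N=\lceil C N_d(K,v)\rceil$ for a large absolute constant $C$. The test uses $O(N)$ draws in expectation. It accepts every pair in $\mathcal C_d$ and rejects every pair with $e_d\ge v$, each with probability at least $9/10$.*

Conditioning on $S$ removes the unknown normalization. The difficulty is that the resulting scale factor depends on $S$, so the signal must survive at all scale factors at once. The proof reduces these to a single one by monotonicity. A two-sided chain rule then passes from steps to generations.

**Lemma 2 (Steps and sequences).** *For samplers $A,A'$ and a text $y$ with contexts $x_1,\dots,x_T$, let $D(y)=\sum_tH^2(A_{x_t},A'_{x_t})$. Then*
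$$\sum_y\sqrt{A^{(T)}(y)A'^{(T)}(y)}\,D(y)\;\le\;H^2(A^{(T)},A'^{(T)})\;\le\;40\,\mathbb E_{A}\min\{1,D\}.$$

**Theorem 3 (Cost of an audit).** *Let $d\in\{3,4\}$ and $h\in(0,1]$. Consider tests that accept every pair in $\mathcal C_d$ and reject every pair with $\mathrm{dist}_d\ge h$, each with probability at least $2/3$.*

*(i) There is such a test of cost $O\big(N_d(K,h/T)\log^2(2T/h)\big)$.*

*(ii) There are absolute constants $K_0,h_0>0$ such that, for $K\ge K_0$, $h\le h_0$ and every $T$, every such test costs $\Omega(N_d(K,h/T))$, even with one prompt.*

*(iii) For $d=3$, the lower bound holds even for tests that need only accept when $B$ is untruncated and $A$ is min-$p$ with a known parameter depending on $K,h,T$, and need only reject when $\mathrm{dist}_4\ge h$.*

Explicitly, the two rates are
$$\min\{K^{4/5}(T/h)^{6/5},\,K^{5/6}T/h\}\quad\text{and}\quad\min\{K^{6/7}(T/h)^{8/7},\,K^{7/8}T/h\}.$$
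They are linear in the horizon once $T/h\ge K^{1/(2d)}$. By part (iii), the first is also the cost of the practical task of accepting prefix rules on one model and rejecting pairs that no truncation explains. Disclosure of the rules does not lower that cost in the worst case.

### 3.2 From samples to certificate

For a nested pair, let $A\wedge B$ follow the narrower sampler at each context, and put $r_t=1-\mathrm{TV}(A_{x_t},B_{x_t})$. The certificate of Khanbayov and Kurban is
$$\mathrm{Sep}_T(A,B)=1-\mathbb E_{A\wedge B}\prod_{t\le T}r_t .$$
They prove that it bounds $\mathrm{TV}(A^{(T)},B^{(T)})$ from above, with equality when one sampler is narrower throughout.

Per-step distances of order $1/T$ matter in this product, so estimating every $r_t$ accurately is expensive. It suffices, however, to toss a coin of bias $1-r_t$.

**Lemma 4 (Fork coin).** *Let $P$ be a conditioning of $Q$ with support at most $K$, and let $\eta\in(0,1/2]$. Using $O(\sqrt K\log^2(1/\eta))$ draws in expectation, one can output a bit whose mean is within $3\eta$ of $\mathrm{TV}(P,Q)$. The support of $Q$ is unrestricted.*

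Nesting resolves a distance $v$ from about $\sqrt K/v$ draws. The coin needs that resolution only with probability $O(v)$, so every scale costs about $\sqrt K$.

**Theorem 5 (Cost of the certificate).** *Let $\varepsilon\le1/36$ and $K\ge2$. Suppose that $(A,B)\in\mathcal C_3$ and that $A\wedge B$ can also be queried.*

*(i) $\mathrm{Sep}_T$ can be estimated within $\varepsilon$, with probability at least $2/3$, at cost $O\big(T\sqrt K\,\varepsilon^{-2}\log^2(T/\varepsilon)\big)$. Only $A\wedge B$ needs support at most $K$.*

*(ii) Every such estimator costs $\Omega(T\sqrt K/\varepsilon^2)$ on some model and prompt distribution, even when $A$ is top-$k$ and $B$ is untruncated.*

For two settings of one rule, or a rule against untruncated sampling, $A\wedge B$ is one of the two samplers. The theorem then estimates total variation with no extra access. Across families it needs the combined rule, such as top-$p$ followed by min-$p$.

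### 3.3 Which assumptions make these tasks cheap?

**Theorem 6 (Nearly linear costs).** *Let $T=1$, fix an integer $m\ge3$, and let $K\to\infty$.*

*(i) For pairs in $\mathcal C_4$, distinguishing $\mathrm{TV}\le0.1$ from $\mathrm{TV}\ge0.9$ costs $\Omega_m(K^{1-1/m})$.*

*(ii) Let $\beta\in(1,2)$ be such that the numbers $a+\beta b$, for integers $a,b\ge0$ with $a+b<m$, are distinct. Consider tests that accept whenever $q_i\propto p_i^\beta$, and reject pairs whose summed squared Hellinger distance from every pair obtained from one distribution by truncations and temperatures is at least $h_1$. For an absolute constant $h_1>0$, they cost $\Omega_{\beta,m}(K^{1-1/m})$.*

Part (i) shows that a shared model alone does not give the square root in Theorem 5. In part (ii), an irrational $\beta$ allows every $m$, while $O(K)$ samples suffice by learning both distributions. Temperatures $1$ and $0.7$ give $\beta=10/7$, which allows $m=10$ and a lower bound of $K^{9/10}$.

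## 4 What This Means for API Audits

A rejected equality test is not evidence of model substitution unless the truncation rules agree. Theorem 3 gives a test that remains valid when they differ and are undisclosed. Its tolerance has a direct reading. If $\mathrm{dist}_d<h$, then one model with two truncation rules reproduces the expected score of each endpoint within $\sqrt h$, for every score in $[0,1]$.

For a vocabulary of $150{,}000$ tokens, $K^{1/2}$, $K^{5/6}$ and $K^{7/8}$ are about $390$, $21{,}000$ and $34{,}000$. These figures omit constants and logarithms, but they indicate where the effort goes. Establishing that two endpoints share a model is the expensive step. An auditor who can make them agree on only one setting should choose the temperature.

## 5 Related Work

**Distances between samplers.** Nesting and the certificate are due to Khanbayov and Kurban (2026), who compute the latter from logged probabilities. The closest work under sample access is Price et al. (2026). For general autoregressive pairs they estimate total variation with $O(T^2K\varepsilon^{-2}\log^2(1/\varepsilon))$ queries and prove a lower bound of $\Omega(TK/(\varepsilon^2\log K))$. For nested pairs of known order, Theorem 5 improves on their algorithm by a factor $T\sqrt K$, up to logarithms. Gao et al. (2025) cast API auditing as equality testing. Mei et al. (2026) allow legitimate serving differences, but score the text with a local reference model.

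**Distribution testing.** Testing $P=Q$ at squared Hellinger tolerance $v$ costs $\Theta(N_2(K,v))$ (Diakonikolas and Kane, 2016; Daskalakis et al., 2018). Testing whether one distribution is uniform on an unknown set (Batu and Canonne, 2017) is a version of our problem with a known, flat model. Canonne et al. (2018) found the exponents $6/7$ and $7/8$ for conditional independence, which is also a condition of degree four. Our testing lower bounds follow the template of that paper and of Valiant (2011), in which moment-matched light tokens are hidden among heavier decoys. We know of no earlier rates for testing equality up to truncation when both distributions are unknown.

**Other tools.** The upper bound in Lemma 2 is a capped form of the Hellinger chain rules of Jayram (2009) and Foster et al. (2024). Testing contexts at random tolerances is Levin's work-investment idea, which Adar et al. (2024) use for equality testing with prefix queries. The fork coin combines capture–recapture with the comparison of an unbiased estimate against a uniform variable (Łatuszyński et al., 2011).

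## 6 Limitations and Conclusion

**Limitations.** The bounds are worst-case, their constants are not optimized, and we report no experiments. Queries must allow arbitrary prefixes and return independent draws. Both the null hypothesis and the promise in Theorem 5 are exact, so numerical drift between inference engines counts as a change of model. The test for $\mathcal C_3$ checks nesting, and does not check that the retained tokens are the most probable ones. A squared logarithm separates the sequence-level bounds. We do not determine the cost of the certificate when the narrower rule varies and $A\wedge B$ cannot be queried.

**Conclusion.** An unknown truncation rule can be factored out of a model comparison with polynomially fewer samples than learning the distributions takes, while an unknown temperature cannot. For nested samplers of known order, hiding the logits costs a factor of about $\sqrt K$ in measuring their distance.

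## References

- Adar, Fischer and Levi (2024). Improved bounds for high-dimensional equivalence and product testing using subcube queries. RANDOM.
- Batu and Canonne (2017). Generalized uniformity testing. FOCS.
- Canonne, Diakonikolas, Kane and Stewart (2018). Testing conditional independence of discrete distributions. STOC.
- Chan, Diakonikolas, Valiant and Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. SODA.
- Daskalakis, Kamath and Wright (2018). Which distribution distances are sublinearly testable? SODA.
- Diakonikolas and Kane (2016). A new approach for testing properties of discrete distributions. FOCS.
- Foster, Han, Qian and Rakhlin (2024). Online estimation via offline estimation. NeurIPS.
- Gao, Liang and Guestrin (2025). Model equality testing: which model is this API serving? ICLR.
- Jayram (2009). Hellinger strikes back. RANDOM.
- Khanbayov and Kurban (2026). Truncation samplers are nested. arXiv:2610.15570.
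- Łatuszyński, Kosmidis, Papaspiliopoulos and Roberts (2011). Simulating events of unknown probabilities via reverse time martingales. *Random Structures & Algorithms*.
- Mei et al. (2026). API-TAIL: detecting model substitution in LLM APIs through temperature-aligned likelihood tails. arXiv:2610.36801.
- Price, Tian, Xun and Zhu (2026). Total variation distance estimation in autoregressive models. arXiv:2607.19510.
- Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM Journal on Computing*.

## A Proofs

The letters $c$ and $C$ denote positive absolute constants unless stated otherwise. Put $\psi(z)=\min\{z,z^2\}$.

### Lemma 1

Since $\mathbb E[M\mid S]\le N\min\{P(S),Q(S)\}$, stage 3 uses at most $2N$ draws in expectation. Write $\kappa=\min\{N,K\}$.

*The statistic.* Condition on $S$ and $M\ge1$. For one token, let the two Poisson means be $x,y$, and put $\lambda=x+y$ and $\theta=(x-y)/\lambda$. Given its total count $n\ge1$, its term in $Z$ is $\frac1n\sum_{j\ne l}\xi_j\xi_l$, for independent signs $\xi_j$ of mean $\theta$. For every $n\ge0$ the term therefore has conditional mean $(n-1)_+\theta^2$ and conditional variance at most $2\cdot\mathbf 1[n\ge2]+4(n-1)_+\theta^2$.

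We have $\mathbb E(n-1)_+=\lambda-1+e^{-\lambda}\ge\psi(\lambda)/3$. The Poisson Poincaré inequality, $\operatorname{Var}f(n)\le\lambda\,\mathbb E(f(n+1)-f(n))^2$, gives
$$\operatorname{Var}(n-1)_+\le\lambda(1-e^{-\lambda})\le2\,\mathbb E(n-1)_+.$$
Also $\theta^2\psi(\lambda)\ge\psi(\theta^2\lambda)$ and $\theta^2\lambda\ge(\sqrt x-\sqrt y)^2$. The expected number of tokens with $n\ge2$ is at most $\min\{M,K\}\le\kappa$. Summing over the independent tokens gives
$$\mathbb EZ\ge\tfrac13\sum_{i\in S}\psi\big((\sqrt{x_i}-\sqrt{y_i})^2\big),\qquad \operatorname{Var}Z\le2\kappa+6\,\mathbb EZ.\tag{1}$$

*Acceptance.* For a pair in $\mathcal C_d$, with $P$ the narrower member if $d=3$, the set $S$ lies in the common support. The two conditional distributions agree, so $\mathbb EZ=0$. By Chebyshev's inequality the run rejects with probability at most $1/200$.

*A defect at every scale.* Now suppose $e_d\ge v$, and consider either run. Let $\Gamma$ be the path from $(0,1)$ through $(1,1)$ to $(1,0)$ along two sides of the unit square. For $\gamma=(a,b)\in\Gamma$, put
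$$g_i(\gamma)=\sqrt{ap_i}-\sqrt{bq_i},\qquad w_i(\gamma)=\min\{m_i,g_i(\gamma)^2\},$$
where $m_i=p_i$ for $d=3$ and $m_i=\min\{p_i,q_i\}$ for $d=4$. We claim that
$$\sum_iw_i(\gamma)\ge v/4\quad\text{for all }\gamma\in\Gamma.\tag{2}$$

By continuity we may assume $a,b>0$, and we may assume $\sum_i w_i<1$. If $w_i=m_i$, set to zero the probability that defines $m_i$. Otherwise replace $q_i$ by $ap_i$ when $b=1$, and replace $p_i$ by $bq_i$ when $b<1$. These changes move the two square-root vectors by total squared distance $\sum_iw_i$, so both remain nonzero. After normalization they form a pair in $\mathcal C_d$. Normalizing a vector at most doubles its distance from a unit vector. Hence $e_d\le4\sum_iw_i$, which proves (2).

*Reduction to one scale.* Each $g_i$ is nondecreasing along $\Gamma$. Split the sum in (2) into $F_+$ and $F_-$ according to the sign of $g_i$. Both are continuous, $F_+$ vanishes at the start of $\Gamma$, and $F_-$ vanishes at its end. So some $\gamma^*$, not depending on $S$, has $F_+=F_-\ge v/8$.

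Let $I_\pm=\{i:\pm g_i(\gamma^*)>0\}$, $z_i=Nw_i(\gamma^*)$ and $G_\pm=\sum_{i\in S\cap I_\pm}\psi(z_i)$. Using $I_+$ after $\gamma^*$ and $I_-$ before it,
$$\sum_{i\in S}\psi\big(Ng_i(\gamma)^2\big)\ge\min\{G_+,G_-\}\quad\text{for all }\gamma\in\Gamma.\tag{3}$$

Tokens enter $S$ independently, with probabilities
$$\pi_i\ge(1-e^{-z_i})^{d-2}\ge\tfrac14\min\{1,z_i\}^{d-2}.$$
On each of $I_\pm$ at most $K$ of the $z_i$ are nonzero, and they sum to at least $Nv/8$. Either those above $1$ or the others carry half of this sum. Applying Hölder's inequality in the second case,
$$\mathbb EG_\pm\ge\tfrac14\sum_{i\in I_\pm}\min\{z_i,z_i^d\}\ge\tfrac14\min\Big\{\frac{Nv}{16},\frac{(Nv/16)^d}{K^{d-1}}\Big\}.$$
The choice of $N$ gives $\min\{Nv,(Nv)^d/K^{d-1}\}\ge C\sqrt\kappa$. Moreover $\psi(z_i)(1-\pi_i)\le2z_ie^{-z_i}\le1$, so $\operatorname{Var}G_\pm\le\mathbb EG_\pm$. With probability at least $0.99$, both $G_\pm$ therefore exceed $C'\sqrt\kappa$, where $C'$ can be made as large as we wish by increasing $C$.

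*Rejection.* On that event, let $s=\min\{P(S),Q(S)\}$ and choose $\gamma\in\Gamma$ with $aP(S)=bQ(S)=s$. The left side of (3) is at most $2Ns$. So $Ns\ge C'/2$, and $M\ge Ns/2$ with probability at least $0.99$. In that case
$$(\sqrt{x_i}-\sqrt{y_i})^2=(M/s)\,g_i(\gamma)^2\ge Ng_i(\gamma)^2/2.$$
By (1) and (3), $\mathbb EZ\ge C'\sqrt\kappa/12$, and Chebyshev's inequality gives rejection with probability at least $0.99$. A union bound over these three events and both runs completes the proof. $\square$

### Lemma 2

Write $h_t=H^2(A_{x_t},A'_{x_t})$, and drop the superscript $(T)$. At each context,
$$\sum_i\sqrt{A_{x_t}(i)A'_{x_t}(i)}=1-h_t/2\le e^{-h_t/2}.$$
Summing from the last step backward gives $\sum_y\sqrt{A(y)A'(y)}\,e^{D(y)/2}\le1$. The lower bound follows from $e^{D/2}\ge1+D/2$ and $\sum_y\sqrt{A(y)A'(y)}=1-H^2(A,A')/2$.

For the upper bound, let $\rho=\mathbb E_A\min\{1,D\}$. Let $L_t\in[0,\infty]$ be the square root of the likelihood ratio of $A'$ to $A$ after $t$ tokens. Define a sampler $\hat A$ that follows $A'$ until the first step $t$ at which $L_{t-1}>2$ or $h_1+\dots+h_t>1$, and follows $A$ from that step on. Before the switch, $\mathbb E_A[L_t\mid x_t]=L_{t-1}(1-h_t/2)$. Telescoping,
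$$H^2(A,\hat A)=\mathbb E_A\sum_{t\text{ before the switch}}L_{t-1}h_t\le2\rho .$$

The contexts at which the switch occurs define disjoint events. Write $A(x)$ and $\hat A(x)$ for their probabilities. Those with $L>2$ satisfy $\hat A(x)\le4\big(\sqrt{\hat A(x)}-\sqrt{A(x)}\big)^2$, so by data processing their total $\hat A$-probability is at most $8\rho$. The others satisfy $\hat A(x)\le4A(x)$ and force $D>1$, so they contribute at most $4\rho$.

Thus $\mathrm{TV}(\hat A,A')\le12\rho$ and $H^2(\hat A,A')\le24\rho$. The triangle inequality gives $H^2(A,A')\le(\sqrt2+\sqrt{24})^2\rho\le40\rho$. $\square$

### Theorem 3(i)

Let $v_0=h/(160T)$. Generate $n=\lceil1000/h\rceil$ texts, each from $A$ or $B$ according to a fair coin. At every visited context, draw a uniform $U\in[0,1]$ and run Lemma 1 at tolerance $\max\{U,v_0\}$, amplified by majority vote to error $1/(10nT)$. Reject if any of these tests rejects. Pairs in $\mathcal C_d$ are accepted with probability at least $0.9$.

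Suppose $\mathrm{dist}_d\ge h$, and write $e_t=e_d(A_{x_t},B_{x_t})$. Replace the pair at each context by a member of $\mathcal C_d$ arbitrarily close to attaining $e_d$. Applying Lemma 2 to both samplers shows that a generated text satisfies $\mathbb E\min\{1,\sum_te_t\}\ge h/80$. Terms with $e_t<v_0$ contribute at most $h/160$.

Given the text, some context has $e_t\ge\max\{U,v_0\}$ with probability at least $\frac12\min\{1,\sum_{t:e_t\ge v_0}e_t\}$. Each text therefore supplies such a context with probability at least $h/320$. The test rejects with probability at least $0.9-e^{-3}>2/3$.

Since $vN_d(K,v)$ is nonincreasing in $v$,
$$\mathbb E\,N_d(K,\max\{U,v_0\})\le v_0N_d(K,v_0)\big(1+\ln(1/v_0)\big).$$
There are $nT=O(1/v_0)$ contexts, and amplification costs a factor $O(\log(nT))$. $\square$

### A moment-matching bound

Let $\nu_0,\nu_1$ be finitely supported probability measures on $[0,\infty)^2$ with equal moments of total degree below $m$. Let $\Pi_j$ be the law of conditionally independent counts $(\mathrm{Poi}(ux),\mathrm{Poi}(uy))$ with $(x,y)\sim\nu_j$. Let $\Pi_*=\mathrm{Poi}(1)\otimes\mathrm{Poi}(1)$. For $0\le u\le1$,
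$$\sum\frac{(\Pi_1-\Pi_0)^2}{\Pi_*}=O(u^{2m}),\tag{4}$$
where the constant depends on $\nu_0,\nu_1,m$. Indeed, with $\nu=\nu_1-\nu_0$, summing the Poisson series shows that the left side equals
$$\iint e^{(ux-1)(ux'-1)+(uy-1)(uy'-1)}\,d\nu(x,y)\,d\nu(x',y').$$
In the power series of the integrand, every term of degree below $m$ in $(x,y)$ or in $(x',y')$ integrates to zero. This proves (4).

### Theorem 3(ii) and (iii)

For $d=3$, take
$$\nu_0=\tfrac12\delta_{(3,3)}+\tfrac14\delta_{(0,0)}+\tfrac14\delta_{(0,2)},\qquad \nu_1=\tfrac14\delta_{(3,2)}+\tfrac14\delta_{(3,4)}+\tfrac12\delta_{(0,1)}.$$
Under both measures, $x,y,x^2,xy,y^2$ have means $\frac32,2,\frac92,\frac92,\frac{11}2$.

For $d=4$, let $\nu_0$ and $\nu_1$ be the law of two independent $\mathrm{Bin}(2,\frac12)$ variables conditioned on an even and an odd sum, respectively. Their difference is $\frac18(1,-2,1)\otimes(1,-2,1)$, which annihilates every monomial of degree below $4$.

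*The instances.* Put $k=K-1$, $v=C_2h/T$ and $N=c_2N_d(K,v)$. The constants $C_2$ and then $c_2$ are chosen below, and $h_0$ is small enough that $v\le1/4$. Give one token the weight pair $(1,1)$. Independently, give each of the other $k$ tokens

- the weights $(1/N,1/N)$, with probability $\alpha=\min\{1/2,N/k\}$;
- otherwise the weights $(v/k)(x,y)$, with $(x,y)\sim\nu_j$.

Normalize the two coordinates to obtain $P$ and $Q$, and let $A$ and $B$ use them at every context. For small $c_2$ we have $u=Nv/k\le1/4$. Taking $K_0$ large makes $N$ as large as needed.

Under $\nu_0$, the two weights of a token agree whenever both are positive, so the pair is in $\mathcal C_4$. For $d=3$, $P$ is exactly min-$p$ with parameter $3v/k$ applied to $Q$.

*The alternative is far.* Under $\nu_1$, with probability at least $0.99$, both normalizers lie in $[1,4]$ and there are at least $k/10$ disjoint token pairs $(i,l)$ of types $(3,2),(3,4)$ if $d=3$, or of types $(2,1),(1,2)$ if $d=4$. Every truncation pair $(P',Q')$ satisfies
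$$p'_iq'_ip'_lq'_l\,(p'_iq'_l-p'_lq'_i)=0.$$
This equation defines a closed cone. The vector $(k/v)(p_i,q_i,p_l,q_l)$ lies in a fixed compact set disjoint from it, and the same holds after taking square roots. Each token pair thus contributes at least $cv/k$ to $H^2(P,P')+H^2(Q,Q')$. So $e_4(P,Q)\ge c_1v$ for an absolute $c_1>0$. Also $\mathrm{TV}(P,Q)\le v$, because $|x-y|=1$ under $\nu_1$.

Set $C_2=2/c_1$. Suppose some $(A',B')\in\mathcal C_4$ were at summed squared distance less than $h$ from $(A,B)$. The pointwise minimum of the four sequence laws would have mass at least $1-Tv-2\sqrt h$, which is at least $1/2$ for small $h_0$. Along every text, the sums $D$ for $(A,A')$ and $(B,B')$ total at least $c_1vT$. Lemma 2 would then give $h>c_1vT/2=h$, a contradiction. Hence $\mathrm{dist}_3\ge\mathrm{dist}_4\ge h$.

*The two cases look alike.* Reveal, for each token and each sampler, an independent Poisson count with mean $N$ times its weight. In random order, these supply at least $N/2$ independent draws from each of $P$ and $Q$ with probability at least $0.99$. Since every context has the same distributions, they can answer $N/2$ adaptive queries.

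The first token's counts have the same law in both cases. Those of the other tokens are independent with law $\alpha\Pi_*+(1-\alpha)\Pi_j$. By (4) and subadditivity of $H^2$ over products, the two laws of all the counts have squared Hellinger distance at most
$$\frac{Cku^{2d}}{\alpha}\le C'\max\Big\{\frac{(Nv)^{2d}}{k^{2d-1}},\frac{N^{2d-1}v^{2d}}{k^{2d-2}}\Big\}.$$
This is at most $10^{-4}$ for small $c_2$.

A test of cost at most $N/100$ exceeds $N/2$ queries with probability at most $0.02$ on each valid input. Simulated from the counts, it would accept with probabilities differing by more than $1/5$ in the two cases. This contradicts their total variation distance of at most $0.01$. $\square$

### Lemma 4

Write $\delta=\mathrm{TV}(P,Q)$ and $r=1-\delta$. Then $Q(S)=rP(S)$ for every $S\subseteq\operatorname{supp}P$.

*An unbiased estimate at resolution $v$.* For $L\ge1$, $v\in(0,1]$ and a large constant $C_1$, set
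$$n=\big\lceil C_1(\sqrt{KL}+L)/v\big\rceil,\qquad s_0=\tfrac1{16}\min\{1,n/K\},\qquad \ell=\lceil ns_0\rceil .$$
The routine $\mathrm{Est}(v)$ lets $S$ be the set of tokens seen in $n$ draws from $P$. It then draws independent pairs $(X_j,Y_j)\sim P\otimes Q$ until the time $\tau$ at which $\ell$ of the $X_j$ have landed in $S$. It returns
$$\hat\delta=1-\frac{\#\{j\le\tau:Y_j\in S\}}{\ell}\le1.$$

Put $s=P(S)>0$ and $u=1-s$. Then
$$\ell(\hat\delta-\delta)=\sum_{j\le\tau}\big(r\,\mathbf 1[X_j\in S]-\mathbf 1[Y_j\in S]\big).\tag{5}$$
Given $S$, the summands have mean zero, lie in $[-1,1]$, and have variance $r^2su+rs(1-rs)\le s(2u+\delta)$. Also $\mathbb E[\tau\mid S]=\ell/s$. Wald's identities give $\mathbb E\hat\delta=\delta$ and $\mathbb E(\hat\delta-\delta)^2\le3$.

Call the routine *successful* if it uses at most $Cn$ draws and
$$|\hat\delta-\delta|\le\max\{v,\delta\}/4.\tag{6}$$
We show that it fails with probability $O(e^{-L})$, starting with two bounds on $S$.

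- While the mass seen is below $1/4$, unseen tokens of probability at least $1/(2K)$ have total mass at least $1/4$. So, except with probability $e^{-n/32}$, either $s\ge1/4$ or at least $n/8$ such tokens are collected. In both cases $s\ge s_0$.
- While the unseen mass exceeds $8(K+L)/n$, each draw is new with at least that probability. At most $K$ draws can be new. So $u\le8(K+L)/n$, except with probability $e^{-L}$.

Use $u\le1$ if $n\le K$, and the second bound otherwise. For $C_1\ge8$ this gives
$$\ell\ge\frac{C_1}{32}\,L\Big(\frac u{v^2}+\frac1v\Big).\tag{7}$$
Except with probability $e^{-\ell/4}$, we have $\tau\le\lceil2\ell/s\rceil=O(n)$. Up to that time, the walk in (5) has total variance at most $3\ell(2u+\delta)$. With $w=\max\{v,\delta\}$, the maximal form of Bernstein's inequality bounds its probability of reaching $\pm\ell w/4$ by $2\exp(-c\ell w^2/(u+w))$. By (7), this is at most $2e^{-L}$ for large $C_1$.

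*The coin.* Let $J=\lceil\log_2(1/\eta)\rceil$ and $L=C\log(1/\eta)$ with $C$ large. Draw one uniform $U\in[0,1]$. For $v=1,\frac12,\dots,2^{-J}$ in turn:

1. If $U>4v$, output $0$.
2. Run $\mathrm{Est}(v)$. If it returns at least $v$, compute a fresh $\tilde\delta=\mathrm{Est}(v/2)$ and output $\mathbf 1[U\le\tilde\delta]$.

Output $0$ if all levels pass, or as soon as a call exceeds its allowance of $Cn$ draws. Level $v$ makes calls with probability at most $4v$. The expected cost is therefore $O(J(\sqrt{KL}+L))=O(\sqrt K\log^2(1/\eta))$.

Compare this with the version that omits step 1 and the allowances, so that its calls are independent of $U$. All of its calls succeed except with probability $O(Je^{-L})$. In that case (6) shows that stopping at level $v$ implies $\delta\ge3v/4$, and that passing it implies $\delta<4v/3$. A stop at level $v$ then has $\delta\le8v/3$ and $0<\tilde\delta\le5\delta/4<4v$. So step 1 would not have changed the output.

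Given a stop at level $v$, this version outputs $1$ with probability $\mathbb E\max\{\tilde\delta,0\}$. If $v\le4\delta/3$, a negative $\tilde\delta$ requires a failure. By unbiasedness and Cauchy–Schwarz, the probability is then $\delta+O(e^{-L/2})$. A stop at any other level requires a failure. Never stopping requires a failure or $\delta\le2\eta$. The total bias is at most $2\eta+O(Je^{-L/2})\le3\eta$. $\square$

### Theorem 5(i)

Generate a text under $A\wedge B$. At each context, toss independent fork coins for $(A\wedge B,A)$ and $(A\wedge B,B)$, with $\eta=\varepsilon/(12T)$. One of these two distances is zero and the other is $1-r_t$. The probability that some coin shows $1$ is therefore within $6T\eta=\varepsilon/2$ of $\mathrm{Sep}_T$. Average this indicator over $O(\varepsilon^{-2})$ independent texts. $\square$

### Theorem 5(ii)

Let $k=\lfloor K/2\rfloor$ and use a vocabulary of $2k$ tokens. Independently at each context, give a uniformly random set of $k$ tokens weight $1$, and declare the context *active* with probability $\pi$. The other tokens have weight $1/2$ at active contexts and $0$ elsewhere. Let $A$ be top-$k$ and $B$ be untruncated.

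Then $r_t$ is $2/3$ at active contexts and $1$ elsewhere, so $\mathbb E\,\mathrm{Sep}_T=1-(1-\pi/3)^T$. Its derivative in $\pi$ is at least $2T/9$ for $\pi\le1/T$. The values
$$\pi_0=\frac1{2T},\qquad \pi_1=\frac{1+36\varepsilon}{2T}$$
thus give means at least $4\varepsilon$ apart. With enough equally likely prompts, $\mathrm{Sep}_T$ is within $\varepsilon/2$ of its mean with probability $0.99$. An estimator therefore identifies $\pi$ with probability at least $0.65$.

We simulate its queries while rarely looking up whether a context is active. Suppose at most $\sqrt k$ draws have been made at a context. Given its status and those draws, all unseen tokens are equally likely to come next, by symmetry. Together they have probability at least $1-k^{-1/2}$, since every token has probability at most $1/k$.

With probability $1-k^{-1/2}$, we can therefore return a uniform unseen token without knowing the status. Otherwise we look up the status and draw from the remainder of the conditional law. After more than $\sqrt k$ draws at a context, we look it up regardless. An estimator making $q$ queries in expectation causes at most $2q/\sqrt k$ expected lookups of distinct contexts.

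Each lookup reveals an independent $\mathrm{Bernoulli}(\pi)$ variable and contributes at most
$$\frac{(\pi_1-\pi_0)^2}{\pi_0(1-\pi_0)}=O(\varepsilon^2/T)$$
to the Kullback–Leibler divergence between the two experiments. Identifying $\pi$ requires divergence $\Omega(1)$. By the chain rule for this divergence, $q=\Omega(T\sqrt k/\varepsilon^2)$. $\square$

### Theorem 6

In each part we construct a signed measure $\sigma$ whose moments of degree at most one vanish. We then construct a signed measure $\omega$ with the same moments below degree $m$, such that $\int(1+x+y)\,d|\omega|\to0$ as a parameter $R\to\infty$. Put $s_j=R2^j$.

For (i), let $\sigma=\delta_{(1,0)}+\delta_{(0,1)}-\delta_{(1,1)}-\delta_{(0,0)}$. Solve the Vandermonde system
$$\sum_{j=1}^mw_js_j^a=\mathbf 1[a\ge2],\qquad0\le a<m.$$
Dividing equation $a$ by $R^a$ shows that $w_j=O_m(R^{-2})$. Take $\omega=\sum_jw_j(\delta_{(s_j,0)}+\delta_{(0,s_j)}-\delta_{(s_j,s_j)})$.

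For (ii), let $\sigma=\frac12\delta_{(1/2,3/2)}+\frac12\delta_{(3/2,1/2)}-\delta_{(1,1)}$. With $j=1,\dots,m(m+1)/2$, solve
$$\sum_jw_js_j^{a+\beta b}=\int x^ay^b\,d\sigma,\qquad a+b<m.$$
After division by $R^{a+\beta b}$, this is a Vandermonde system in the distinct nodes $2^{a+\beta b}$. Its right side vanishes for $a+b\le1$ and is $O_m(R^{-2})$ otherwise. Take $\omega=\sum_jw_j\delta_{(s_j,s_j^\beta)}$. Then $\int(1+x+y)\,d|\omega|=O_{\beta,m}(R^{\beta-2})$.

In both parts, fix a large $R$ and let $\nu_0\propto\sigma^-+\omega^+$ and $\nu_1\propto\sigma^++\omega^-$. The normalizers agree, so the moments below degree $m$ agree. Give $K$ tokens independent weight pairs $(x,y)/K$ with $(x,y)\sim\nu_j$, and normalize to obtain $P$ and $Q$. The following statements hold with probability tending to one as $K\to\infty$.

- The total weights of $P$ and $Q$ before normalization lie in $[1/3,2]$.
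- In (i), every atom has $x=y$ or $xy=0$, so the pair is in $\mathcal C_4$. By the law of large numbers and the choice of $R$, its distance is at most $0.1$ under $\nu_0$ and at least $0.9$ under $\nu_1$.
- In (ii), $q_i\propto p_i^\beta$ under $\nu_0$. Under $\nu_1$, at least $K/3$ disjoint token pairs $(i,l)$ have types $(\frac12,\frac32)$ and $(\frac32,\frac12)$.

Truncations and temperatures of one distribution preserve its order on their common support, so they satisfy
$$p'_iq'_ip'_lq'_l\,(p'_i-p'_l)(q'_i-q'_l)\ge0.$$
The closed-cone argument from Theorem 3 then gives the alternative in (ii) a distance of at least an absolute constant $h_1$.

Finally, reveal Poisson counts with means $N$ times the weights. By (4) and Cauchy–Schwarz, the two laws of each token's counts differ by $O((N/K)^m)$ in total variation. The full laws differ by $O(K(N/K)^m)$, which is at most $0.01$ when $N$ is a small multiple of $K^{1-1/m}$. The counts supply at least $N/4$ draws from each distribution with probability tending to one. The simulation argument from Theorem 3 now gives a cost of $\Omega(N)$ in both parts. $\square$
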